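\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cost}{\mathbf{sc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Existence of Condorcet Winners in Elections with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In spatial voting, majority rule has a Condorcet winner on a line and typically has none when there are two or more issues. We show that abstention can reverse this picture. We use the model of Ghodsi, Latifian, and Seddighin, in which a voter's probability of voting is the $\beta$-th power of the relative difference between her distances to two candidates, $0\le\beta\le1$. Every point of Euclidean space $\R^d$ may be a candidate.

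Draw $n$ voters from a Gaussian, or from any positive, centrally symmetric, log-concave density. We prove that the probability that some point is unbeaten in expected votes tends to one if and only if either $d=1$ and $\beta=0$, or $d\ge3$ and $\beta=1$.

With many issues, symmetry is unnecessary. For $\beta=1$, every log-concave population whose effective dimension $k$ exceeds an absolute constant has a point that beats all others, and its distortion is $1+O(1/k)$. With probability $1-O(n^{-1/2})$, a sample from such a population has a point that is more likely to win than to lose the actual election against each rival. The existence results extend to all smooth participation laws with positive slope at indifference.
\end{abstract}

\section{Introduction}

Social Choice Theory asks whether the preferences of a society determine a collective decision, and how good that decision is. In spatial models, voters and candidates are points, and a voter's cost for a candidate is their distance. The quality of a winner is measured by its distortion, the ratio of its social cost to the optimal one \cite{abp}. With two candidates, majority rule has distortion $3$. Ghodsi, Latifian, and Seddighin \cite{gls} showed that the distortion of the expected winner falls to about $1.522$ when voters abstain as proposed by Kirchg\"assner \cite{k03}. They asked what happens with more candidates.

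With more candidates, majority rule may fail to name a winner at all. On a line, the median voter's position is unbeaten \cite{black}. In higher dimensions, an unbeaten position requires an exceptional symmetry among the voters \cite{plott}, and in its absence majority cycles reach the entire space \cite{mckelvey}. For example, place six voters at the vertices of a regular simplex in $\R^5$. Every point lies off the hyperplane of some facet, and five of the six voters prefer its projection onto that hyperplane.

Now let each voter participate with Kirchg\"assner's probability, which is the difference between her two distances divided by their sum. If the center of the simplex runs against a vertex, the vertex receives one vote, while the center receives
\[
5\cdot\frac{\sqrt{12/5}-1}{\sqrt{12/5}+1}\simeq1.077
\]
votes in expectation. In fact the center now beats every other point of $\R^5$ (Proposition \ref{prop:sphere}). This leads to our question:
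\begin{quote}
When does abstention produce a position that defeats all others, and how good is that position?
\end{quote}

\subsection{Abstention and Equilibrium}

An unbeaten position is the same thing as a pure equilibrium platform for two parties that maximize their expected margins. The idea that abstention can create such an equilibrium goes back to Hinich, Ledyard, and Ordeshook \cite{hlo}. Their theorem assumes that each voter's response is concave in one platform and convex in the other. These assumptions are restrictive \cite{slutsky}, and on unbounded policy spaces they conflict with the boundedness of probabilities \cite{k00}.

The model of \cite{k03,gls} has no such concavity. It rests on the Weber--Fechner principle that people perceive relative differences, and it accounts for both indifference and alienation. It is invariant under scaling, so it has no noise level that one could take to be large. We find that in this model, the number of issues can supply the stability that concavity would otherwise provide.

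\subsection{Our Work}

Call a point of $\R^d$ a \emph{Condorcet point} if no point receives more expected votes in an election against it. In \cite{gls}, Kirchg\"assner's probability is raised to a power $\beta\in[0,1]$, where $\beta=0$ means full participation.

Our first result needs no symmetry. The effective dimension $k$ of a population is its total variance divided by its largest variance in one direction. For $\beta=1$, every log-concave population with $k$ above an absolute constant has a point that beats all others, and this point has distortion $1+O(1/k)$ (Theorem \ref{thm:many} and Corollary \ref{cor:lc}). With probability $1-O(n^{-1/2})$, a sample of $n$ voters also has a point that beats all others. That point wins the actual random election against each rival with probability above $1/2$. Log-concavity can be replaced by two moment bounds, which also cover many populations with binary opinions.

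Our second result finds the exact number of issues needed. Let $P_n$ be the probability that $n$ independent voters have a Condorcet point. For every positive, centrally symmetric, log-concave density, Theorems \ref{thm:three} and \ref{thm:none} give Table \ref{tab}. Under full participation, $P_n\to1$ only on the line. Under Kirchg\"assner's law, $P_n\to1$ exactly when $d\ge3$. The latter conclusion for $d\geq 3$ survives small asymmetric changes of the density.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
$\beta=0$ & $P_n=1$ & $P_n\to0$ & $P_n\to0$\\
$0<\beta<1$ & $\limsup P_n<1$ & $P_n\to0$ & $P_n\to0$\\
$\beta=1$ & $\limsup P_n<1$ & $\limsup P_n<1$ & $P_n\to1$\\
\bottomrule
\end{tabular}
\caption{The probability of a Condorcet point for a positive, centrally symmetric, log-concave density. The first row is classical.}
\label{tab}
\end{table}

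What matters about $\beta=1$ is that participation grows linearly near indifference. We prove both existence theorems for every smooth law with this property.

\subsection{Related Work}

Under full participation, the benchmark for log-concave populations is the theorem of Caplin and Nalebuff \cite{cn88,cn91}: no point obtains $64\%$ of the votes against the mean. Their threshold $1-1/e$ is approached by uniform distributions on regular simplices of growing dimension. Corollary \ref{cor:lc} applies to these very populations, and gives a winner under simple majority. For symmetric populations, Tovey \cite{tovey} shows that large samples are close to stable under full participation. Our results concern exact stability.

Other routes to equilibrium include probabilistic voting with concave responses or sufficiently large noise \cite{hinich,coughlin,lin}, and costly voting by agents who compute their chance of being pivotal \cite{ledyard}. Schofield \cite{schofield} gives local conditions for an equilibrium at the mean, and Stadler \cite{stadler} studies the stability of the mean under abstention. Cr\`es and Tvede \cite{cres} obtain majority equilibria from non-ordered preferences, including for random voters as the dimension grows. Wolf and Meir \cite{wolf} study platform competition on a line when voters weigh absolute gains against a voting cost. To our knowledge, neither global existence for asymmetric multidimensional populations under Kirchg\"assner's law nor the threshold at three issues was known. In the distortion literature, preference strengths \cite{aaz} and probabilistic votes \cite{goyal} yield constant bounds for many candidates, through rules that tolerate cycles.

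Several of our tools are borrowed. The fixed-point map in Section \ref{sec:many} is an analogue of Weiszfeld's iteration \cite{weiszfeld}. Its fixed points are stationary for the product of the voters' distances, which parallels the role of the Nash product in \cite{coughlin}. Lemma \ref{lem:lc} is a weak form of the small-ball estimates of Paouris \cite{paouris}. Lemma \ref{lem:sym} follows Anderson's argument for symmetric measures \cite{anderson}. Section \ref{sec:low} uses a local modification argument of the kind familiar from percolation theory.

\section{Preliminaries}

A \emph{population} is a probability distribution on $\R^d$, and $X$ denotes a voter drawn from it. An \emph{electorate} of $n$ voters is identified with the uniform distribution on their positions. A \emph{sample} is an electorate drawn independently from a population. We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $e$ for a unit vector. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. The constant $C$ may change from line to line.

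\subsection{Voting Behavior}

For distinct candidates $a,b\in\R^d$ and a voter at $x$, let
\[
\phi_{a,b}(x)=\frac{|x-b|-|x-a|}{|x-b|+|x-a|}.
\]
A \emph{participation law} is a nondecreasing function $F:[0,1]\to[0,1]$ with $F(0)=0$. Independently of the others, the voter votes for the nearer candidate with probability $F(|\phi_{a,b}(x)|)$ and abstains otherwise. The majority wins, and a fair coin breaks ties. Put $\psi(y)=\sgn(y)F(|y|)$.

The laws of \cite{gls} are $F_\beta(y)=y^\beta$ for $y>0$, and $F_1$ is Kirchg\"assner's law. We call $F$ \emph{smooth} if $F\in C^2[0,1]$ and $F'(0)>0$. For instance, a smooth law arises if voters compare $|\phi|$ with a random voting cost whose density on $[0,1]$ is continuously differentiable and positive at zero.

Let $b=a+te$ and $x\ne a$. With $\tau=t/|x-a|$ and $u=\ip{x-a}{e}/|x-a|$, we have
\begin{equation}\label{eq:taylor}
\phi_{a,b}(x)=\Phi(\tau,u):=1-\frac{2}{1+\sqrt{1-2\tau u+\tau^2}}
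=-\frac{\tau u}{2}+\frac{\tau^2(1-2u^2)}4+O(\tau^3),
\end{equation}
uniformly in $u\in[-1,1]$. The triangle inequality gives
\begin{equation}\label{eq:far}
\phi_{a,b}(x)\ge4/5\qquad\text{whenever }|x-a|\le|a-b|/10.
\end{equation}

\subsection{Condorcet Points and Distortion}

The expected margin of $a$ over $b$, per voter, is $M(a,b)=\E\,\psi(\phi_{a,b}(X))$. We say that $a$ \emph{beats} $b$ if $M(a,b)>0$. In the language of \cite{gls}, $a$ is then the expected winner.

\begin{definition}
A point is a \emph{Condorcet point} if no point of $\R^d$ beats it. It is \emph{strict} if it beats every other point. In an electorate, it is \emph{strong} if it is strict and wins the election against each other point with probability greater than $1/2$.
\end{definition}

A strict Condorcet point is the unique equilibrium platform for two parties that maximize expected margin. A strong one is also the unique equilibrium platform when they maximize the probability of winning.

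The social cost of $a$ is $\cost(a)=\E|X-a|$, and its \emph{distortion} is $\cost(a)/\min_{b\in\R^d}\cost(b)$. This ratio bounds the distortion of $a$ in every candidate set that contains it.

The next lemma lets us pass from expected votes to actual votes.

\begin{lemma}\label{lem:win}
For voters $x_1,\dots,x_n$, let $y_i=\psi(\phi_{a,b}(x_i))$ and $\Delta=\sum_iy_i$. Candidate $a$ wins against $b$ with probability greater than $1/2$ if
\[
\Delta\ge1\qquad\text{or}\qquad \Delta>2\Big|\sum_iy_i|y_i|\Big|+64\sum_i|y_i|^3 .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the realized vote difference. We need $\Prob(Z>0)>\Prob(Z<0)$.

If $\Delta\ge1$, lower the positive $y_i$ until $\Delta=1$. This only decreases $Z$ stochastically. Up to an integer shift, $Z$ is a sum of independent Bernoulli variables. When such a sum has an integer mean, the mean is a median \cite{jogdeo}, so $\Prob(Z\ge1)\ge1/2$. The support of $Z$ is an interval of integers. Hence $\Prob(Z<0)=0$ or $\Prob(Z=0)>0$, and in both cases $\Prob(Z<0)<1/2$.

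Otherwise $0<\Delta<1$, and every $|y_i|<1/4$. Fix $\omega\in(0,\pi)$ and put $\zeta=\exp(\mathrm i\omega)-1$. The number $\E\exp(\mathrm i\omega Z)$ is nonzero and has argument
\[
\Theta=\sum_i\sgn(y_i)\operatorname{Im}\log(1+|y_i|\zeta).
\]
Expand the logarithm and use $|\operatorname{Im}\zeta^l|\le l\,2^{l-1}\sin\omega$. This gives
\[
|\Theta-\Delta\sin\omega|\le\Big(2\Big|\sum_iy_i|y_i|\Big|+8\sum_i|y_i|^3\Big)\sin\omega<\Delta\sin\omega .
\]
Thus $0<\Theta<2$, so $\E\sin(\omega Z)>0$. Every integer $l$ satisfies $\sgn(l)=\frac1\pi\int_0^\pi\sin(l\omega)\cot(\omega/2)\,d\omega$. Therefore $\E\sgn(Z)>0$.
\end{proof}

\section{Elections with Many Issues}\label{sec:many}

Consider a population with mean $\bar x$ and covariance matrix $\Sigma\ne0$. Put $\sigma^2=\tr\Sigma$. Its \emph{effective dimension} is $k=\sigma^2/\lambda_{\max}(\Sigma)$. For example, $d$ uncorrelated issues of equal variance give $k=d$.

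\begin{definition}
For $K\ge1$, a population is \emph{$K$-regular} if
\[
\E|X-\bar x|^4\le(K\sigma)^4\qquad\text{and}\qquad
\E|X-a|^{-12}\le(K/\sigma)^{12}\quad\text{for all }a\in B(\bar x,\sigma/K).
\]
\end{definition}

Regularity says that few voters are very far from the mean or very close to it. For example, take any population on $\{0,1\}^d$ in which each issue is supported by between a quarter and three quarters of the voters. Then $\sigma/2\le|X-\bar x|\le\sqrt3\,\sigma$, so the population is $4$-regular.

\begin{theorem}\label{thm:many}
For every smooth law $F$ and every $K\ge1$ there are constants $k_0$ and $C$, independent of $d$, such that every $K$-regular population with $k\ge k_0$ has the following properties.
\begin{enumerate}
\item It has a strict Condorcet point, whose distortion is at most $1+C/k$.
\item With probability at least $1-C/\sqrt n$, a sample of $n$ voters has a strong Condorcet point, whose distortion is at most $1+C(1/k+n^{-1/4})$.
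\end{enumerate}
\end{theorem}

The idea is that under $F_1$, each election is decided by a single weighted mean voter. For a pair $a,b$, put $D=|X-a|+|X-b|$ and
\[
T_j(a,b)=\frac{\E[XD^{-j}]}{\E[D^{-j}]}\quad(j=1,2),\qquad T=T_2 .
\]
Since $|X-b|^2-|X-a|^2$ is affine in $X$,
\begin{align}
\E\,\phi_{a,b}(X)&=\E[D^{-2}]\,\big(|T-b|^2-|T-a|^2\big),\label{eq:margin}\\
\cost(b)-\cost(a)&=\E[D^{-1}]\,\big(|T_1-b|^2-|T_1-a|^2\big).\label{eq:cost}
\end{align}
So under $F_1$, the candidate closer to $T(a,b)$ is the expected winner. When $k$ is large, a challenger who moves a distance $t$ can pull $T$ only a small fraction of that distance. Lemma \ref{lem:crit} makes this precise. We prove it, together with Lemma \ref{lem:lc}, in Section \ref{sec:means}.

\begin{lemma}\label{lem:crit}
For every smooth law $F$ and every $A\ge1$ there are positive constants $s_0,n_0,C$ with the following property. Suppose that a population, a point $z$, and numbers $0<\delta\le1$ and $0<s\le s_0$ satisfy
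\begin{enumerate}
\item[(a)] $\E\ip{X-z}{e}^2\le s^2$ for all unit vectors $e$;
\item[(b)] $\E|X-a|\le A$ and $\E|X-a|^{-6}\le A$ for all $a\in B(z,\delta)$;
\item[(c)] $|T(z,z)-z|\le\delta/2$.
\end{enumerate}
Then there is a strict Condorcet point $a^*\in B(z,\delta)$ with $T(a^*,a^*)=a^*$, with $|a^*-z|\le Cs$, and with distortion at most $1+Cs^2$. For an electorate of at least $n_0$ voters, $a^*$ is strong.
\end{lemma}

\begin{lemma}\label{lem:lc}
There are absolute constants $K$ and $k_1$ such that every log-concave population with $k\ge k_1$ is $K$-regular.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Normalize so that $\bar x=0$ and $\sigma=1$. Conditions (a) and (b) hold with $z=0$, $\delta=1/K$, $s=k^{-1/2}$, and $A=\max(2,K^6)$. By the Cauchy--Schwarz and Jensen inequalities,
\[
|T(0,0)|\le s\,(\E|X|^{-4})^{1/2}/\E|X|^{-2}\le K^2s .
\]
So (c) holds for large $k$, and Lemma \ref{lem:crit} gives the first part.

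For the second part, let $z$ be the point just found. Then $|z|\le\min(1/K,C/\sqrt k)$ and $\E[(X-z)/|X-z|^2]=0$. Let $X_1,\dots,X_n$ be the sample, and put $r_i=|X_i-z|$ and $\delta=n^{-1/4}$. Consider the events
\begin{gather*}
\min_ir_i\ge2\delta,\qquad \frac1n\sum_ir_i\le3,\qquad \frac1n\sum_ir_i^{-6}\le K^6+1,\\
\Big\|\frac1n\sum_iX_iX_i^{\top}-\Sigma\Big\|_{\mathrm{Frob}}\le\delta,\qquad
\Big|\frac1n\sum_i\frac{X_i-z}{r_i^2}\Big|\le\frac{\delta}{18}.
\end{gather*}
The first fails with probability at most $n(2K\delta)^{12}=O(n^{-2})$. The next two fail with probability $O(1/n)$, by Chebyshev's inequality. The last two left-hand sides have second moments at most $K^4/n$ and $K^2/n$, so those events fail with probability $O(n^{-1/2})$.

Suppose all five hold. We check the conditions of Lemma \ref{lem:crit} for the sample. Condition (a) holds with $s^2=2(1/k+\delta)+2|z|^2\le C(1/k+n^{-1/4})$. For $a\in B(z,\delta)$ we have $r_i/2\le|X_i-a|\le r_i+1$, which gives (b) with $A=64(K^6+1)$. Jensen's inequality gives $\frac1n\sum_ir_i^{-2}\ge1/9$, and hence (c). The lemma therefore applies once $k$ and $n$ exceed constants. For smaller $n$, increasing $C$ makes the claim vacuous.
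\end{proof}

Theorem \ref{thm:many} and Lemma \ref{lem:lc} give the following.

\begin{corollary}\label{cor:lc}
For every smooth law, both conclusions of Theorem \ref{thm:many} hold for all log-concave populations with $k\ge k_0$, where $k_0$ and $C$ depend only on the law.
\end{corollary}

\subsection{The Constant for Equidistant Voters}

We have not optimized $k_0$, and our proof gives a large value. For the following class, which contains the example of the introduction, five effective dimensions suffice.

\begin{proposition}\label{prop:sphere}
Under $F_1$, if $|X-\bar x|$ is constant and $k\ge5$, then $\bar x$ is a strict Condorcet point. The number $5$ cannot be replaced by $4$.
\end{proposition}

\begin{proof}
Let $\bar x=0$ and $|X|=1$, and fix a challenger $te$. The variable $u=\ip Xe$ has mean zero and variance at most $1/5$. Put $h(u)=\Phi(t,u)$. The derivatives of $1/(1+\sqrt v)$ alternate in sign, so $h''<0$ and $h'''<0$ on $[-1,1)$.

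Let $Q$ be the quadratic that agrees with $h$ at $1$ and is tangent to it at $-1/5$. Its leading coefficient is negative. The interpolation formula gives $h(u)-Q(u)=h'''(\xi)(u+\frac15)^2(u-1)/6\ge0$ for some $\xi\in(-1,1)$. The law with mass $1/6$ at $1$ and $5/6$ at $-1/5$ has mean zero and variance $1/5$. Hence
\[
M(0,te)\ge\E\,Q(u)\ge\tfrac16\big(h(1)+5h(-\tfrac15)\big).
\]
For $0<t\le1$ we have $h(1)=-t/(2-t)$, and the right side is positive because
\[
(1+\tfrac25t+t^2)(5-3t)^2-(5-2t)^2=t^2\big(18-\tfrac{132}5t+9t^2\big)>0 .
\]
For $t\ge1$, both $h(1)$ and $h(-1/5)$ increase with $t$.

Five voters at the vertices of a regular simplex have $k=4$. A vertex receives one vote against the center, which receives $4(\sqrt{5/2}-1)/(\sqrt{5/2}+1)<1$ in expectation.
\end{proof}

\subsection{Weighted Means and Regularity}\label{sec:means}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
All constants depend only on $A$ and $F$. Call a pair $(a,b)$ \emph{admissible} if $a\in B(z,\delta)$ and $|b-a|\le2A$. For such a pair, $|X-a|\le D\le2|X-a|+2A$. Thus $\E D^{-6}\le A$ and $\E D^{-j}\ge(4A)^{-j}$. By (a) and Cauchy--Schwarz,
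\begin{equation}\label{eq:near}
|T_j(a,b)-z|\le Cs\qquad(j=1,2).
\end{equation}

\emph{The fixed point.} Let $(a',b')$ be another admissible pair, with corresponding $D'$ and $T'$, and put $\eta=|a-a'|+|b-b'|$. Since $\E[(X-T)D^{-2}]=0$,
\[
T'-T=\frac{\E[(X-T)(D'^{-2}-D^{-2})]}{\E D'^{-2}},\qquad\text{where}\qquad |D'^{-2}-D^{-2}|\le2\eta\,(D^{-3}+D'^{-3}).
\]
By (a) and \eqref{eq:near}, $\E\ip{X-T}{e}^2\le Cs^2$. Cauchy--Schwarz gives $|T'-T|\le Cs\eta$, so for small $s_0$,
\begin{equation}\label{eq:lip}
|T'-T|\le\eta/4 .
\end{equation}
In particular $a\mapsto T(a,a)$ is $\frac12$-Lipschitz on $B(z,\delta)$. By (c) it maps this ball into itself. Let $a^*$ be its fixed point. By \eqref{eq:near}, $|a^*-z|\le Cs$, and so $\E\ip{X-a^*}{e}^2\le Cs^2$.

\emph{Near challengers.} Let $b=a^*+te$ with $t>0$, and write
\[
\phi=\phi_{a^*,b}(X)=\frac{t^2-2t\ip{X-a^*}{e}}{D^2}.
\]
Suppose $t\le1$. By \eqref{eq:lip}, $|T(a^*,b)-a^*|\le t/4$, so \eqref{eq:margin} gives $\E\phi\ge t^2/(32A^2)$. Since $|\phi|\le t/D$, we also have
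\[
\E\phi^2\le t^3\,\E D^{-3}+2t^2\,\E\big[|\ip{X-a^*}{e}|\,D^{-3}\big]\le Ct^2(t+s).
\]
Smoothness gives $|\psi(y)-F'(0)y|\le Cy^2$ and $|\psi(y)|\le C|y|$. Hence there is a constant $t_1\in(0,1]$ such that
\begin{equation}\label{eq:small}
M(a^*,b)>66\,\E\,\psi(\phi)^2\qquad\text{whenever }t\le t_1\text{ and }s\le t_1 .
\end{equation}

\emph{Far challengers.} Suppose $t>t_1$. Outside an event of probability $Cs^2/t_1^2$ we have $\ip{X-a^*}{e}\le t/4$, and then $\phi\ge t^2/(2D^2)>0$. With probability at least $1/2$ we have $|X-a^*|\le2A$. When both hold, $\phi\ge\phi_0:=t_1^2/(2(4A+t_1)^2)$. Note that $F(\phi_0)>0$. For small $s_0$,
\begin{equation}\label{eq:large}
M(a^*,b)\ge F(\phi_0)/2-Cs^2/t_1^2\ge F(\phi_0)/4 .
\end{equation}
By \eqref{eq:small} and \eqref{eq:large}, $a^*$ is strict. For an electorate with $n\ge n_0:=4/F(\phi_0)$, these inequalities give the second and the first condition of Lemma \ref{lem:win}, respectively. So $a^*$ is strong.

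\emph{Distortion.} If $\cost(b)\le\cost(a^*)$, then $|b-a^*|\le\cost(b)+\cost(a^*)\le2A$, so $(a^*,b)$ is admissible. By \eqref{eq:cost} and \eqref{eq:near},
\[
\cost(a^*)-\cost(b)\le\E[D^{-1}]\,|T_1-a^*|^2\le Cs^2 .
\]
Since $\cost(a^*)\ge A^{-1/6}$ by (b), the distortion is at most $1+Cs^2$ for small $s_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lc}]
We use three standard facts \cite[Section 5]{lv}. Linear images of log-concave vectors are log-concave. A log-concave vector satisfies $\E|X-\bar x|^4\le C\sigma^4$. A log-concave density on $\R^{13}$ with identity covariance is bounded by an absolute constant.

Let $\sigma=1$. It remains to bound the negative moment. Let $\Gamma$ be a $13\times d$ matrix of independent standard Gaussians. The matrix $\Gamma\Sigma\Gamma^\top$ has mean $I$, and each entry has variance at most $2\tr\Sigma^2\le2/k$. For $k$ above an absolute constant, the event $\mathcal A=\{\Gamma\Sigma\Gamma^\top\succeq I/2\}$ therefore has probability at least $3/4$. For $\Gamma\in\mathcal A$, the density of $\Gamma X$ is bounded by an absolute constant. Since $|v|^{-12}$ is locally integrable in $\R^{13}$, we get $\E_X|\Gamma(X-a)|^{-12}\le C$ for all $a$.

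For fixed $x\ne0$, Markov's inequality gives $|\Gamma x|^2\le26|x|^2$ with probability at least $1/2$. Hence
\[
|x|^{-12}\le4\cdot26^6\;\E_\Gamma\big[\mathbf 1_{\mathcal A}|\Gamma x|^{-12}\big].
\]
Substituting $x=X-a$ and taking expectations gives $\E|X-a|^{-12}\le C$.
\end{proof}

\section{Three Issues Suffice}

We now fix the dimension and let the electorate grow. A sample is not symmetric even when its population is, and under full participation this is enough to destroy the Condorcet point. Under a smooth law it only moves the point slightly.

\begin{theorem}\label{thm:three}
Let $d\ge3$, let $F$ be smooth, and let $f_0$ be a centrally symmetric log-concave density on $\R^d$. There is $\varepsilon>0$ such that, for every density $f$ with $\|f-f_0\|_\infty\le\varepsilon$, a sample from $f$ has a strong Condorcet point with high probability. If $f=f_0$, its distortion tends to $1$ in probability.
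\end{theorem}

Here is the intuition for the number three. The voter nearest to the center is at distance about $n^{-1/d}$. A challenger who moves onto her gains her whole vote, and loses about $n^{1-2/d}$ expected votes from the others. The loss dominates when $d\ge3$. In the proof, this appears as the local integrability of $|x|^{-2}$.

Let $f_0$ be symmetric about $0$. Constants in this section may depend on $f_0$ and $F$. Writing $\psi$ for $\psi(\Phi(\tau,u))$, define
\[
G_1=\frac{\psi+F'(0)\tau u/2}{\tau^2},\qquad G_2=\frac{\psi|\psi|}{\tau^2},\qquad G_3=\frac{|\psi|^3}{\tau^2}.
\]
By \eqref{eq:taylor}, these extend continuously to the compact set $[0,\infty]\times[-1,1]$. They vanish at $\tau=\infty$. At $\tau=0$,
\begin{equation}\label{eq:zero}
G_1=\frac{F'(0)(1-2u^2)}4-\frac{F''(0)\,u|u|}8,\qquad G_2=-\frac{F'(0)^2u|u|}4,\qquad G_3=0 .
\end{equation}
For $x\ne0$ and $t\ge0$, put
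\[
g_j(x;t,e)=\frac1{|x|^2}\,G_j\Big(\frac t{|x|},\frac{\ip xe}{|x|}\Big),\qquad \gamma_j(t,e)=\int g_j(x;t,e)f_0(x)\,dx .
\]
We have $|g_j|\le C|x|^{-2}$, and $f_0$ is bounded. Since $d\ge3$, each $\gamma_j$ is finite and continuous. The next lemma is proved in Section \ref{sec:sym}.

\begin{lemma}\label{lem:sym}
We have $\gamma_1(t,e)>0$ for all $t\ge0$ and all unit vectors $e$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Choose $t_0$ so that $f_0$ gives mass more than $1-F(4/5)/4$ to $B(0,t_0/10-2)$. By Lemma \ref{lem:sym} and compactness, there is $c>0$ with $\gamma_1\ge2c$ for $t\le t_0$. By \eqref{eq:zero} and symmetry, $\gamma_2$ and $\gamma_3$ vanish at $t=0$. Choose $t_1\in(0,t_0]$ so that $2|\gamma_2|+64\gamma_3\le c/2$ for $t\le t_1$. Put $\kappa=c/200$. Say that a population is \emph{$\kappa$-close at $a$} if
\[
|\E\,g_j(X-a;t,e)-\gamma_j(t,e)|\le\kappa\qquad\text{for all }j,\ e,\text{ and }t\le t_0 .
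\]

We look for a stationary point of $U(a)=\E\log(|X-a|/|X|)$. This function is $C^2$ for a bounded density, because its first and second derivative kernels are locally integrable and bounded at infinity. For a sample it is $C^2$ away from the voters. By \eqref{eq:zero},
\[
\nabla U(a)=-\E\frac{X-a}{|X-a|^2},\qquad
\partial_e^2U(a)=\frac2{F'(0)}\,\E\big[g_1(X-a;0,e)+g_1(X-a;0,-e)\big].
\]
So $\kappa$-closeness at $a$ gives $\nabla^2U(a)\succeq c'I$, where $c'=4c/F'(0)$. Suppose this holds on a ball of radius $r$, and $|\nabla U|<c'r/2$ at its center. Then $U$ is larger on the boundary than at the center, so it has a stationary point in the ball.

\emph{The population.} The density $f_0$ is bounded, and translation is continuous in $L^1$. Hence $\int|f_0(x+a)-f_0(x)|\,|x|^{-2}dx\to0$ as $a\to0$, and $f_0$ is $\kappa/4$-close on some ball $B(0,r)$ with $r\le1$. Next, $\|f-f_0\|_1\le2\int\min(f_0,\varepsilon)$, which tends to zero with $\varepsilon$. For $l=1,2$,
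\[
\sup_a\int|f(x)-f_0(x)|\,|x-a|^{-l}dx\le C\varepsilon+\|f-f_0\|_1 .
\]
Under $f_0$ we have $\nabla U(0)=0$. So for small $\varepsilon$, the population $f$ is $\kappa/2$-close on $B(0,r)$, and its function $U$ has a stationary point $z$ there. If $f=f_0$, take $z=0$.

\emph{The sample.} We use the uniform law of large numbers \cite{jennrich}: sample averages converge uniformly over a compact parameter set when the summand is continuous in the parameter and has an integrable envelope. It shows that the sample is $3\kappa/4$-close at $z$ with high probability.

Let $\delta=n^{-2/5}$. With high probability, all voters are at distance at least $n^{-3/8}$ from $z$, since $n^{1-3d/8}\to0$. In that case $|a-z|\le n^{-1/40}|X_i-z|$ for all $i$ and all $a\in B(z,\delta)$. The uniform continuity of $G_j$ gives
\[
|g_j(X_i-a;t,e)-g_j(X_i-z;t,e)|\le o(1)\,|X_i-z|^{-2},
\]
uniformly in $i,a,t,e$. The average of $|X_i-z|^{-2}$ converges to a finite limit. So with high probability the sample is $\kappa$-close on all of $B(z,\delta)$.

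The sample gradient $\nabla U(z)$ has mean zero and second moment $O(1/n)$. With high probability its norm is below $c'\delta/2$. The sample therefore has a stationary point $a_n\in B(z,\delta)$.

\emph{The elections.} Let $b=a_n+te$. By stationarity, the linear terms in $g_1$ sum to zero. In the notation of Lemma \ref{lem:win}, for $t\le t_0$,
\[
\Delta=t^2\sum_ig_1(X_i-a_n;t,e)\ge cnt^2 .
\]
For $0<t\le t_1$, closeness also gives
\[
2\Big|\sum_iy_i|y_i|\Big|+64\sum_i|y_i|^3\le(c/2+66\kappa)\,nt^2<\Delta .
\]
For $t_1\le t\le t_0$, we have $\Delta\ge1$ once $n$ is large. Finally, let $t>t_0$. For small $\varepsilon$, with high probability a fraction at least $1-F(4/5)/3$ of the voters lies in $B(0,t_0/10-2)\subseteq B(a_n,t_0/10)$. By \eqref{eq:far}, $\Delta\ge nF(4/5)/3\ge1$. Lemma \ref{lem:win} now shows that $a_n$ is strong.

\emph{Distortion.} Let $f=f_0$ and $\bar\theta=\frac1n\sum_iX_i/|X_i|$. By convexity, $\cost(b)\ge\cost(0)-|b||\bar\theta|$. An optimal $b$ has $|b|\le2\cost(0)$, so the optimal cost is at least $(1-2|\bar\theta|)\cost(0)$. Also $\cost(a_n)\le\cost(0)+\delta$. Since $\bar\theta\to0$ and $\cost(0)$ has a positive limit, the distortion tends to $1$.
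\end{proof}

\subsection{Symmetric Populations}\label{sec:sym}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
Convolutions of log-concave functions are log-concave \cite{prekopa}, and an even log-concave function is nonincreasing along rays from the origin.

Let $t>0$ and $b=te$. By symmetry the linear term in $g_1$ has mean zero, so
\[
t^2\gamma_1(t,e)=M(0,b)=\int_0^1\big[\Prob(\phi_{0,b}(X)>y)-\Prob(\phi_{0,b}(X)<-y)\big]F'(y)\,dy .
\]
The two events in the bracket are Apollonian balls of equal radius, with centers $-\alpha b$ and $(1+\alpha)b$ for some $\alpha>0$. The mass of a ball of fixed radius is an even log-concave function of its center. So the bracket is nonnegative. As $y\to0$, it tends to $\Prob(|\ip Xe|<t/2)>0$. Since $F'(0)>0$, the integral is positive.

For $t=0$, equation \eqref{eq:zero}, symmetry, and Fubini's theorem give
\[
\frac{4\gamma_1(0,e)}{F'(0)}=\E\Big[\frac1{|X|^2}-\frac{2\ip Xe^2}{|X|^4}\Big]
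=\int_0^\infty\E\big[(1-2\lambda\ip Xe^2)\exp(-\lambda|X|^2)\big]\,d\lambda .
\]
The integrand equals $-\partial_e^2Z_\lambda(0)/(2\lambda)$, where $Z_\lambda(a)=\E\exp(-\lambda|X-a|^2)$. This function is even and log-concave, so it is maximal at $0$. The integrand is thus nonnegative, and it tends to $1$ as $\lambda\to0$.
\end{proof}

\section{Elections without a Condorcet Point}

This section shows that, within the family $F_\beta$, neither the dimension bound nor the smoothness in Theorem \ref{thm:three} can be dropped. Symmetry plays no role here.

\begin{theorem}\label{thm:none}
Let $f$ be a bounded, continuous, everywhere positive density on $\R^d$. Let $P_n$ be the probability that a sample of $n$ voters has a Condorcet point under $F_\beta$.
\begin{enumerate}
\item If $d\ge2$ and $0\le\beta<1$, then $P_n\to0$.
\item If $d=1$ and $0<\beta\le1$, or if $d=2$ and $\beta=1$, then $\limsup P_n<1$.
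\end{enumerate}
\end{theorem}

An everywhere positive log-concave density is bounded and continuous. So Theorems \ref{thm:three} and \ref{thm:none}, together with the median voter theorem, give our classification.

\begin{corollary}
For an everywhere positive, centrally symmetric, log-concave density and $\beta\in[0,1]$, we have $P_n\to1$ if and only if $d=1$ and $\beta=0$, or $d\ge3$ and $\beta=1$.
\end{corollary}

Constants in this section may depend on $f$, $d$, and $\beta$. Fix $R\ge1$ so that $f$ gives mass more than $3/4$ to $B(0,R/10)$. With high probability, at least three quarters of the voters lie in this ball. By \eqref{eq:far}, the origin then beats every point outside $B(0,R)$. We may therefore look for Condorcet points in $B(0,R)$ only.

\subsection{Exponents below One}

For $\beta<1$, the response to a small move is not linear in the direction of the move. A Condorcet point must then nearly satisfy arbitrarily many equations, although it has only $d$ coordinates.

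\begin{proof}[Proof of Theorem \ref{thm:none}, part 1]
Integrals over $e$ refer to the uniform measure on the unit sphere. We first claim that, for a unit vector $\theta$, $u=\ip\theta e$, and $0<\tau\le1$,
\begin{equation}\label{eq:L1}
\int\big|\psi(\Phi(\tau,u))-(\tau/2)^\beta\psi(-u)\big|\,de\le C\tau^{1+\beta}.
\end{equation}
By \eqref{eq:taylor}, the integrand is $(\tau/2)^\beta|\psi(-u+\zeta)-\psi(-u)|$, where $|\zeta|\le C_0\tau$. The directions with $|u|\le2C_0\tau$ have measure $O(\tau)$, and there the last factor is bounded. Elsewhere that factor is at most $C\beta\tau|u|^{\beta-1}$, whose integral is $O(\tau)$. This proves \eqref{eq:L1}.

\emph{Test functions.} Put $\kappa=\frac12-\frac\beta{1+\beta}>0$, and fix an integer $N>2d/\kappa$. By the Funk--Hecke theorem \cite{groemer}, a spherical harmonic $Y$ of degree $l$ satisfies $\int\psi(\ip\theta e)Y(e)\,de=c_lY(\theta)$. Here $c_l$ is a nonzero multiple of the $l$-th Gegenbauer coefficient of $\psi$ (the Chebyshev coefficient if $d=2$). Since $\psi$ is odd and is not a polynomial, $c_l\ne0$ for infinitely many odd $l$. Choose nonzero real harmonics of $N$ distinct such degrees, and collect them in a vector $Y=(Y_1,\dots,Y_N)$.

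Put $t=n^{-1/(1+\beta)}$. For a point $a$, let $\tau_i=t/|X_i-a|$ and $\theta_i=(X_i-a)/|X_i-a|$. Define
\[
\chi_i=2^{-\beta}\min(\tau_i^\beta,\tau_i^{-2}),\qquad
\Xi(a)=\sum_i\chi_iY(\theta_i),\qquad
\mathcal E(a)=\sum_i\min(1,\tau_i^{1+\beta}).
\]
A voter located at $a$ contributes $0$ to $\Xi$ and $1$ to $\mathcal E$. Both functions of $a$ are Lipschitz with constant $Cn/t\le Cn^2$.

\emph{A necessary condition.} Suppose $a$ is a Condorcet point. Then $V(e):=nM(a,a+te)\ge0$ for all $e$. Let $V_0(e)=\sum_i\chi_i\psi(-\ip{\theta_i}e)$. Using \eqref{eq:L1} for $\tau_i\le1$ and the trivial bound otherwise, we get $\int|V-V_0|\le C\mathcal E(a)$. Since $V_0$ is odd and $V\ge0$,
\[
\int|V_0|=2\int\max(-V_0,0)\le2\int|V-V_0|\le C\mathcal E(a).
\]
Integrating $V_0$ against each $Y_j$ gives $|\Xi(a)|\le C\mathcal E(a)$.

Take an $n^{-2}$-net of $B(0,R)$ with $O(n^{2d})$ points. If the ball contains a Condorcet point, some net point satisfies $|\Xi|\le C(1+\mathcal E)$. For fixed $a$, the variable $\mathcal E(a)$ is a sum of independent $[0,1]$-valued terms. Its mean is at most $nt^{1+\beta}\,\E|X-a|^{-1-\beta}\le C$, since $1+\beta<d$. Hence $\E\exp(\mathcal E(a))\le C$, and with high probability $\mathcal E\le\log^2n$ on the whole net. It remains to show that
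\begin{equation}\label{eq:anti}
\Prob\big(|\Xi(a)|\le C\log^2n\big)=o(n^{-2d})\qquad\text{uniformly for }a\in B(0,R).
\end{equation}

\emph{Anti-concentration.} The law of $X-a$ is a mixture in which the uniform law on $\{1\le|x|\le2\}$ has a weight $p>0$ independent of $a$. Except with exponentially small probability, at least $pn/2$ voters come from this component. Condition on which voters do, and on the positions of the rest. Each of these voters contributes $(t/2)^\beta\xi$ to $\Xi(a)$, where $\xi=|x|^{-\beta}Y(x/|x|)$. The law of $\xi$ is fixed and bounded. Its covariance is nonsingular, by the orthogonality of the harmonics.

For $n'$ independent copies of such a vector in $\R^N$, Esseen's concentration inequality \cite{esseen} says that their sum lies in any given ball of radius $\lambda\ge1$ with probability at most $C(\lambda/\sqrt{n'})^N$. Here $\lambda=Ct^{-\beta}\log^2n$ and $n'\ge pn/2$. The bound is $C(n^{-\kappa}\log^2n)^N$, which proves \eqref{eq:anti}.
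\end{proof}

\subsection{One or Two Issues}\label{sec:low}

For the rest of the section, assume that $d=1$ and $0<\beta\le1$, or that $d=2$ and $\beta=1$. The plan is to destroy a Condorcet point by moving a bounded number of voters into a small cycle next to it. We then show that the resulting electorates are, up to a constant factor, as likely as the original ones. The three lemmas below are proved in Section \ref{sec:blocks}.

\begin{lemma}\label{lem:voter}
For $n\ge3$, almost surely every Condorcet point is the position of a voter.
\end{lemma}

\begin{lemma}\label{lem:block}
There are points $y_1,\dots,y_m\in B(0,1/2)$, not necessarily distinct, and $\eta\in(0,1/2)$ with the following property. In every electorate $0,y_1',\dots,y_m'$ with $|y_l'-y_l|\le\eta$ for all $l$, each voter's position loses to another voter's position by at least $\eta$ expected votes.
\end{lemma}

Put $q=d+\beta$. Consider $n>m+1$ voters at distinct positions $x_1,\dots,x_n$, and single out a voter $i_0$ at position $a$. Define her \emph{scale} $\rho$ and the weights $w_l$ by
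\begin{equation}\label{eq:scale}
w_l=\min\big(1,(\rho/|x_l-a|)^q\big),\qquad \sum_{l\ne i_0}w_l=m .
\end{equation}
The sum increases continuously from $0$ until it reaches $n-1$, so $\rho$ is well defined. All weights are positive, so fewer than $m$ other voters lie in $B(a,\rho)$. Call a tuple $I=(i_0,i_1,\dots,i_m)$ of distinct voters \emph{complete} if it includes every voter in $B(a,\rho)$.

\begin{lemma}\label{lem:move}
There is a constant $\delta\in(0,1/4]$ with the following property. Suppose that $a=x_{i_0}$ is a Condorcet point and $I$ is complete. For $l=1,\dots,m$, move voter $i_l$ to any point of $B(a+\delta\rho y_l,\delta\rho\eta)$. In the new electorate, no voter's position is a Condorcet point, and $a$ beats the position of every voter outside $I$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:none}, part 2]
For each tuple $I$ we define two events.
\begin{itemize}
\item $\mathcal G_I$: the positions are distinct, $x_{i_0}$ is a Condorcet point in $B(0,R)$, its scale is at most $1$, and $I$ is complete.
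\item $\mathcal B_I$: no voter's position is a Condorcet point, voters $i_1,\dots,i_m$ are strictly nearer to $x_{i_0}$ than all voters outside $I$, and $x_{i_0}$ beats all voters outside $I$.
\end{itemize}
Put $W_I=w_{i_1}\cdots w_{i_m}$. We will prove
\begin{equation}\label{eq:chain}
P_n-o(1)\ \le\ \sum_I\E[\mathbf 1_{\mathcal G_I}W_I]\ \le\ C\sum_I\Prob(\mathcal B_I)\ \le\ C'(1-P_n).
\end{equation}
This gives $\limsup P_n\le C'/(1+C')<1$.

\emph{First inequality.} Discard an event of probability $o(1)$. If a Condorcet point exists, it is then the position of a voter $i_0$ in $B(0,R)$. Her scale is at most $1$, since at $\rho=1$ the sum in \eqref{eq:scale} is at least $(3n/4-1)(2R)^{-q}>m$. Let $h<m$ other voters lie in $B(x_{i_0},\rho)$, and list them first in $I$. Their weights equal $1$. The remaining weights are at most $1$ and sum to $m-h$. Summing over the remaining entries of $I$ one at a time gives total weight at least $(m-h)(m-h-1)\cdots1\ge1$.

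\emph{Second inequality.} Fix $I$, and condition on all positions except those of $i_1,\dots,i_m$. If no placement of these $m$ voters belongs to $\mathcal G_I$, there is nothing to prove. Otherwise, let $\bar\rho\le1$ be the supremum of the scale over such placements. The weights increase with $\rho$, and $q>d$. So the conditional expectation of $\mathbf 1_{\mathcal G_I}W_I$ is at most
\[
\Big(\|f\|_\infty\int_{\R^d}\min\big(1,(\bar\rho/|x|)^q\big)\,dx\Big)^m\le C\bar\rho^{\,dm}.
\]
Now choose one placement in $\mathcal G_I$ with $\rho\ge\bar\rho/2$. All placements that Lemma \ref{lem:move} produces from it belong to $\mathcal B_I$. They form a product of $m$ balls of radius $\delta\rho\eta$ inside $B(0,R+1)$, where $f$ is bounded below. Hence $\mathcal B_I$ has conditional probability at least $\bar\rho^{\,dm}/C$.

\emph{Third inequality.} Fix an electorate, and suppose $N$ voters occur as the first entry of a tuple $I$ for which $\mathcal B_I$ holds. Each of them beats all but at most $m$ other voters. In any pair, at least one fails to beat the other. Thus $\binom N2\le Nm$, and $N\le2m+1$. The first entry determines the other entries up to order. So at most $(2m+1)\,m!$ of the events $\mathcal B_I$ occur together. By Lemma \ref{lem:voter}, their union has probability at most $1-P_n$.
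\end{proof}

\subsection{Cyclic Blocks and Displacements}\label{sec:blocks}

For a set $J$ of voters, write $S_J(a,b)=\sum_{l\in J}\psi(\phi_{a,b}(x_l))$. We omit $J$ when it contains all voters. Since $\phi_{a,b}(x)=\tanh(L/2)$ with $L=\log(|x-b|/|x-a|)$, we have
\begin{equation}\label{eq:tanh}
|\phi_{a,b}(x)-L/2|\le|L|^3/24 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:voter}]
Suppose $a$ is not the position of a voter.

Let $d=1$. For small $t>0$, a voter at distance $r$ from $a$ contributes $\big(\frac t{2r+t}\big)^\beta-\big(\frac t{2r-t}\big)^\beta<0$ to $S(a,a+t)+S(a,a-t)$. So one of $a\pm t$ beats $a$.

Let $d=2$ and $\beta=1$, and put $H(b)=\frac12\sum_l\log|x_l-b|$. By \eqref{eq:tanh}, $S(a,b)=H(b)-H(a)+O(|b-a|^3)$. If $a$ is a Condorcet point, then $\nabla H(a)=0$ and $\nabla^2H(a)\succeq0$. Since $H$ is harmonic near $a$, its Hessian vanishes at $a$. Identify $\R^2$ with $\mathbb C$, and put $Q(z)=\prod_l(z-x_l)$. The two conditions give $Q'(a)=Q''(a)=0$. The resultant of $Q'$ and $Q''$ is a polynomial in $x_1,\dots,x_n$. By Rolle's theorem, it is nonzero at distinct real values. So it vanishes with probability zero.
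\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
For $\beta>0$, the margin between distinct candidates is continuous in all positions. It is also invariant under translation and scaling. So it suffices to find an electorate on a line in which every occupied position is beaten by another.

For $\beta=1$, put $13,7,8,16$ voters at $0,1,2,4$, respectively. Then
\[
S(2,0)=\tfrac13,\qquad S(4,2)=\tfrac16,\qquad S(0,4)=\tfrac12,\qquad S(0,1)=\tfrac{22}{21}.
\]

For $0<\beta<1$, take $p>1$ and put masses $m_1,m_2,m_3$ at $-p,0,1$. Let
\[
\alpha_1=\Big(\frac p{p+2}\Big)^\beta,\qquad \alpha_2=\Big(\frac1{2p+1}\Big)^\beta,\qquad \alpha_3=\Big(\frac{p-1}{p+1}\Big)^\beta .
\]
The three margins are
\[
S(-p,0)=m_1-m_2-\alpha_1m_3,\quad S(0,1)=\alpha_2m_1+m_2-m_3,\quad S(1,-p)=-m_1+\alpha_3m_2+m_3 .
\]
With masses $(1+\alpha_1,\,1-\alpha_1\alpha_2,\,1+\alpha_2)$, the first two vanish. The third equals $\alpha_2-\alpha_1+\alpha_3(1-\alpha_1\alpha_2)$. As $p\downarrow1$, we have $\alpha_2-\alpha_1=O(p-1)$, while the last term is positive and of order $(p-1)^\beta$. So the third margin is positive for $p$ near $1$. Increasing $m_1$ slightly makes all three positive. Finally, approximate the masses by rationals and clear denominators.
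\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:move}]
Normalize so that $a=0$ and $\rho=1$, and let $J$ be the set of voters outside $I$. Since $I$ is complete and $0$ is a Condorcet point,
\begin{equation}\label{eq:J}
|x_l|>1\quad(l\in J),\qquad \sum_{l\in J}|x_l|^{-q}\le m,\qquad S_J(0,b)\ge-(m+1)\quad(b\ne0).
\end{equation}
We first show that the voters in $J$ have little influence near $0$:
\begin{equation}\label{eq:calm}
|S_J(p,p')|\le C|p-p'|^\beta\qquad\text{for distinct }p,p'\in B(0,1/4),
\end{equation}
where $C$ depends only on $m$.

Let $d=1$. For $|p|,|p'|\le1/2$ and $|x|>1$, we have $\phi_{p,p'}(x)=(p-p')/(2x-p-p')$. Therefore
\[
S_J(p,p')=\psi(p-p')\,h(p+p'),\qquad\text{where}\qquad h(y)=\sum_{l\in J}\psi\Big(\frac1{2x_l-y}\Big).
\]
On $[-1,1]$ we have $|h'|\le\sum_{l\in J}|x_l|^{-1-\beta}\le m$. Taking $b=\pm1/2$ in \eqref{eq:J} gives $h(1/2)\le2(m+1)$ and $h(-1/2)\ge-2(m+1)$. So $|h|\le C$ on $[-1,1]$, which proves \eqref{eq:calm}.

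Let $d=2$, so that $\beta=1$ and $q=3$. The function $H(p)=\frac12\sum_{l\in J}\log(|x_l-p|/|x_l|)$ is harmonic in the unit disc, and $H(0)=0$. For $p,p'\in B(0,1/2)$, the logarithm $L$ in \eqref{eq:tanh} satisfies $|L|\le2|p-p'|/|x_l|$. Hence
\[
|S_J(p,p')-H(p')+H(p)|\le m|p-p'|^3 .
\]
With \eqref{eq:J}, this shows that $H+2m+1\ge0$ on $B(0,1/2)$. Harnack's inequality and the gradient estimate for harmonic functions give $|\nabla H|\le C$ on $B(0,1/4)$. This proves \eqref{eq:calm}.

Choose $\delta\le1/4$ with $C(2\delta)^\beta<\eta$ and $\delta<\beta/(3m)$. After the move, the voters of $I$ lie in $B(0,\delta)$ and form a scaled copy of an electorate from Lemma \ref{lem:block}. Among these voters, each of their positions loses to another by at least $\eta$. By \eqref{eq:calm}, the voters in $J$ cannot overturn these defeats.

It remains to show that $0$ now beats every $b$ with $t=|b|>1$, since this includes all positions in $J$. We use the identity $1-\phi_{0,b}(x)=2|x|/(|x|+|x-b|)$. After the move, each of the $m$ moved voters contributes at least $1-2\delta/t$ to $S(0,b)$. Before the move, each contributed at most $1$. Moreover, at least one of them had $|x|>1$. For her, $1-\phi_{0,b}(x)\ge2/(2+t)\ge2/(3t)$, so she contributed at most $(1-\frac2{3t})^\beta\le1-\frac{2\beta}{3t}$. The move thus increases $S(0,b)$ by at least $(2\beta/3-2m\delta)/t>0$. It was nonnegative before, so it is now positive.
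\end{proof}

\section{Future Directions}

Under Kirchg\"assner's law, additional issues can make majority rule more stable. Several questions about this effect remain.

\begin{itemize}
\item What is the least effective dimension for which Corollary \ref{cor:lc} holds under $F_1$? Our theorems do not cover general, strongly asymmetric populations with few issues.
\item In the second part of Theorem \ref{thm:none}, we prove only that $P_n$ stays away from $1$. We expect the limit to be $0$ on the line, and strictly between $0$ and $1$ for a planar Gaussian with $\beta=1$.
\item Identity \eqref{eq:margin} is specific to Euclidean distance. Does abstention also produce Condorcet points under other norms, such as $\ell_1$?
\end{itemize}

\end{document}
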